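\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}
\title{Spectral Conditioning of Radially Weighted Vandermonde Operators
beyond the Landau Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the Gram spectrum of multivariate Vandermonde operators with
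arbitrary $\Delta$-separated nodes on a torus of dimension $d\geq2$, weighted
by a nonnegative integrable radial profile of bounded variation. For a
frequency ball of radius $R$, the bound of Gabet, Ferreira Da Costa and Lee has
relative error of order $(R\Delta)^{-1}$ when $R\Delta\geq1$. We obtain
$O_d((R\Delta)^{-\gamma_d})$, where $\gamma_d$ is strictly larger than Landau's
lattice-point exponent $2d/(d+1)$ for every $d\geq2$, and
$\gamma_d\geq2-C_0d^{-3}$ with an absolute constant $C_0$. No exponent larger
than $2$ is possible. The same gain holds for each radial layer of a general
profile. In particular, frequency annuli of vanishing width can give
asymptotically orthogonal columns. The proofs rest on cancellation in the
matrix $(\e^{2\pi\ii\lambda|x-y|})$ indexed by separated sets. The constants
are not made explicit, and the exponent $2$ itself is not reached.
\end{abstract}

\begin{keyword}
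Multivariate Vandermonde operators \sep spectral conditioning \sep radial
weights \sep large sieve \sep exponential sums \sep approximate groups
\MSC[2020] 15A12 \sep 42B10 \sep 11L07 \sep 11P21 \sep 11B30
\end{keyword}
\end{frontmatter}

\section{Introduction}

The stability of recovering point sources from Fourier measurements is
governed by the singular values of the operator
$\bm\Phi_{\bm\tau}:\C^r\to\ell^2(\Z^d)$ defined by
\begin{equation}\label{eq:Phi}
[\bm\Phi_{\bm\tau}\bm x]_{\bm k}
=w_{\bm k}\sum_{j=1}^r x_j\e^{2\pi\ii\langle\bm k/T,\bm\tau_j\rangle},
\qquad \bm k\in\Z^d .
\end{equation}
Here the nodes $\bm\tau_j$ lie on the torus $\R^d/T\Z^d$, and the weights
$w_{\bm k}$ describe the measurement system. We ask how fast the normalized
Gram matrix approaches the identity as the separation $\Delta$ of the nodes
grows, uniformly in their number and positions.

In dimension one, such estimates follow from the Beurling--Selberg
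functions~\cite{vaaler,moitra}. Multivariate bounds for cubes and balls of
frequencies were proved by Kunis, Nagel and Strotmann~\cite{kns} and by
Li~\cite{li}. The closest work is that of Gabet, Ferreira Da Costa and
Lee~\cite{gfl}, who treat radial weights of bounded variation by superposing
the ball approximants of Holt and Vaaler~\cite{hv}. For a ball of radius $R$,
their relative error is asymptotic to $d/(R\Delta)$, which is the relative
volume of a boundary layer of width $1/\Delta$.

For a single node, the question reduces to counting lattice points in a ball.
There, curvature improves the exponent $1$ to $2d/(d+1)$, by the smoothing
argument of Landau and Hlawka~\cite{hlawka}. Since that argument uses only the
modulus of a Fourier transform, it adapts to separated sets. The same threshold
appears in Mattila's bound for spherical averages of measures of dimension at
most $(d-1)/2$~\cite{mattila}, and in the incidence theorems of Iosevich,
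Jorati and {\L}aba~\cite{ijl}. For lattices one can go further, and the exponent
$2$ is known for ellipsoids when $d\geq5$~\cite{bg,gotze}. Those proofs use the
group structure of the lattice. For sets without such structure, the spherical
decay estimates of Iosevich and Rudnev~\cite{ir} and of Du and Zhang~\cite{dz}
improve on Mattila's only above dimension $d/2$, and we know of no earlier
estimate that passes the Landau exponent.

Our main contribution is a spectral bound that passes this exponent for all
separated nodes in every dimension $d\geq2$. The distance to the ceiling $2$,
which is $1$ in~\cite{gfl} and $2/(d+1)$ for the smoothing argument, becomes
$O(d^{-3})$. The setting and the signed layer decomposition are taken
from~\cite{gfl}. The new ingredients are two bounds for an oscillatory matrix.
The first adapts Vinogradov's method and the Hal\'asz--Montgomery large-values
argument~\cite{ik}. The second uses the double large sieve~\cite{bi} and the
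Balog--Szemer\'edi--Gowers theorem~\cite{tao} to extract approximate groups
from the nodes. These groups satisfy a gap principle analogous to that of
Bentkus and G\"otze~\cite{bg}.

Section~\ref{sec:main} states the results. Sections~\ref{sec:all}
and~\ref{sec:high} establish the two oscillatory bounds, and
Section~\ref{sec:sampling} deduces the spectral estimate.
Section~\ref{sec:discussion} lists open questions. Three technical lemmas are
proved in the appendices.

\paragraph{Algebraic notation}
The symbol $\|\bm A\|$ denotes the Euclidean operator norm, $|x|$ the Euclidean
length, and $\#X$ the cardinality. In the proofs, points of $\R^d$ are written
without boldface. A set is $\delta$-separated if its distinct points are at
distance at least $\delta$.

\paragraph{Asymptotic notation}
Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on $d$,
with one exception: \emph{an $O(\cdot)$ in an exponent always has an absolute
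constant}.

\paragraph{Standing notation}
We assume $d\geq2$. We write $e(t)=\e^{2\pi\ii t}$ and
$\widehat\mu(\xi)=\int e(-\langle x,\xi\rangle)\dd\mu(x)$. The reflection of a
measure $\mu$ is $\widetilde\mu$, and $B(x,\rho)$ is the closed Euclidean ball.
The function $\chi_\rho$ is the indicator of $B(0,\rho)$, with value $1/2$ on
the sphere. The unit sphere has area $\omega_{d-1}$.

\section{Main results}\label{sec:main}

\subsection{Radially weighted Vandermonde operators}

A \emph{radial profile} is a nonnegative function $\varphi$ of bounded
variation on $]0,+\infty[$ whose energy
\[
E:=\int_{\R^d}\varphi(|\xi|)\dd\xi
\]
is finite and positive. As in~\cite{gfl}, it takes the mean of its one-sided
limits at each jump, and $\varphi(0)=\varphi(0^+)$. The weights satisfy
$|w_{\bm k}|^2=\varphi(|\bm k/T|)$. The nodes are distinct on the torus, and
\[
\Delta:=\min\Bigl\{T,\ \min_{j\neq\ell}\ \min_{\bm q\in\Z^d}
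|\bm\tau_j-\bm\tau_\ell+T\bm q|\Bigr\}.
\]
The main theorem of~\cite{gfl} states that
\begin{equation}\label{eq:old}
\|\bm\Phi_{\bm\tau}^\ast\bm\Phi_{\bm\tau}-T^dE\,\bm I_r\|\leq T^dW_\Delta,
\qquad W_\Delta:=\int_{]0,+\infty[}U(\rho,\Delta)\dd|D\varphi|(\rho),
\end{equation}
whenever $W_\Delta$ is finite. Here $|D\varphi|$ is the variation measure and
\[
U(\rho,\Delta):=\frac{\omega_{d-1}\Delta^{-1}\rho^{d-1}}
{1-\frac{\pi(d-1)}2\int_{\pi\Delta\rho}^{+\infty}
J_{d/2-1}(t)J_{d/2}(t)\,t^{-1}\dd t}
\asymp\Delta^{-d}(1+\rho\Delta)^{d-1}
\]
is the Holt--Vaaler gap. We lower the exponent $d-1$.

\begin{theorem}[Conditioning beyond the Landau exponent]\label{th:main}
There is an absolute constant $C_0$ such that, for every $d\geq2$, there are
$c_d>0$ and $\gamma_d<2$ with
\begin{equation}\label{eq:gamma}
\gamma_d>\frac{2d}{d+1}\qquad\text{and}\qquad\gamma_d\geq2-\frac{C_0}{d^3}
\end{equation}
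for which the following holds. Let $\varphi$ be a radial profile such that
\[
V_\Delta:=\int_{]0,+\infty[}
\min\bigl\{U(\rho,\Delta),\ c_d\Delta^{-d}(1+\rho\Delta)^{d-\gamma_d}\bigr\}
\dd|D\varphi|(\rho)
\]
is finite. Then $\bm\Phi_{\bm\tau}$ is bounded, and
\begin{equation}\label{eq:gram}
T^d(E-V_\Delta)\bm I_r\preceq\bm\Phi_{\bm\tau}^\ast\bm\Phi_{\bm\tau}
\preceq T^d(E+V_\Delta)\bm I_r .
\end{equation}
\end{theorem}

The proof is completed in Section~\ref{sec:sampling}. Since
$V_\Delta\leq W_\Delta$, the theorem contains~\eqref{eq:old} for $d\geq2$. For
any fixed profile with $W_1<+\infty$, and for $\Delta\to+\infty$, one has
$W_\Delta\asymp_\varphi\Delta^{-1}$, whereas
$V_\Delta\lesssim_\varphi\Delta^{-\gamma_d}$. If $V_\Delta<E$, the condition
number of $\bm\Phi_{\bm\tau}$ is at most
$\sqrt{(E+V_\Delta)/(E-V_\Delta)}$.

\begin{remark}[The exponent cannot exceed two]\label{rem:ceiling}
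The classical lattice obstruction applies. Take $r=T=1$ and
$\varphi(|\cdot|)=\chi_R$. The Gram matrix is then the number of integer points
in the ball. For each integer $n\geq1$, this number is constant on $n<R^2<n+1$,
while $E$ increases there by an amount $\asymp R^{d-2}$. The error is therefore
$\gtrsim R^{d-2}$ for arbitrarily large $R$, and~\eqref{eq:gram} fails with any
exponent larger than $2$.
\end{remark}

\subsection{Low-pass and thin annular filters}

\begin{corollary}[Radial low-pass]\label{cor:ball}
If $\varphi(|\cdot|)=\chi_R$ and $R\Delta\geq1$, then
\[
\left\|\frac{\bm\Phi_{\bm\tau}^\ast\bm\Phi_{\bm\tau}}{T^dE}-\bm I_r\right\|
\lesssim(R\Delta)^{-\gamma_d}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $|D\varphi|=\delta_R$ and $E\asymp R^d$.
\end{proof}

The exponent exceeds $4/3$ in the plane and $3/2$ in dimension three.

\begin{corollary}[Thin annulus]\label{cor:annulus}
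If $\varphi(|\cdot|)=\chi_b-\chi_a$ with $0<a<b$ and $b\Delta\geq1$, then
\[
\left\|\frac{\bm\Phi_{\bm\tau}^\ast\bm\Phi_{\bm\tau}}{T^dE}-\bm I_r\right\|
\lesssim\frac{(b\Delta)^{1-\gamma_d}}{(b-a)\Delta}.
\]
\end{corollary}

\begin{proof}
Now $|D\varphi|=\delta_a+\delta_b$ and $E\gtrsim b^{d-1}(b-a)$.
\end{proof}

For fixed $\Delta$ and $a\sim b\to+\infty$, the relative error
in~\eqref{eq:old} is asymptotic to $2/((b-a)\Delta)$. A positive lower bound
thus requires a width of order at least $1/\Delta$. By
Corollary~\ref{cor:annulus}, the condition number tends to one as soon as
$(b-a)b^{\gamma_d-1}\to+\infty$, so the width may tend to zero.

\subsection{An oscillatory bound with two regimes}

For $\lambda,L\geq1$, define
\[
\cN(\lambda,L):=L^{-d}\sup_{X,Y}
\bigl\|\bigl(e(\lambda|x-y|)\bigr)_{x\in X,\,y\in Y}\bigr\|,
\]
where $X,Y\subseteq B(0,1)$ are $L^{-1}$-separated and
$1/10\leq|x-y|\leq1$ on $X\times Y$. The trivial estimate is $\cN\lesssim1$,
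and it leads to the Landau exponent.

\begin{theorem}[Cancellation on separated sets]\label{th:osc}
\leavevmode
\begin{itemize}
\item[(i)] For every $d\geq2$ there is $\eta>0$ such that
$\cN(\lambda,L)\lesssim L^{-\eta}$ whenever $L^2\leq\lambda\leq L^5$.
\item[(ii)] There are absolute constants $C_1,d_1$ such that, if $d\geq d_1$
and $S:=\lambda/L^2$ satisfies $1\leq S\leq\lambda^{2/d}$, then
\[
\cN(\lambda,L)\lesssim\lambda^{-1/2+C_1/d^2}S^{C_1}.
\]
\end{itemize}
\end{theorem}

The two parts give the two inequalities in~\eqref{eq:gamma}.

\section{A cancellation principle in every dimension}\label{sec:all}

Set $\delta=1/L$, which we may assume small in terms of $d$. Let $\mu$ and $\nu$
give mass $\delta^d$ to each point of $X$ and $Y$, respectively.

\subsection{Large values of polynomial sums}

Let $\mathcal P_J$ be the space of real polynomials of degree at most $J$ on
$\R^d$, modulo constants. For a half-open cube $B$, put
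\[
\|p\|_B:=\sup_Bp-\inf_Bp,\qquad
S_B(p):=\frac1{\vol B}\Bigl|\int_Be(p)\dd\mu\Bigr|.
\]

\begin{lemma}[Large values]\label{lem:large}
Let $B\subseteq B(0,2)$ be a cube of side at least $\delta^{1/2}$, and let
$0<\sigma\leq1$. Let $\Gamma\subseteq\mathcal P_J$ be $1$-separated for
$\|\cdot\|_B$. Suppose that every $p\in\Gamma$ has coefficients
$O_J(\delta^{-5})$ and satisfies $S_B(p)\geq\sigma$. Then
\[
\#\Gamma\lesssim_J\sigma^{-C}\delta^{-5\cdot10^d},\qquad C=C(d,J).
\]
\end{lemma}

The lemma is proved in \ref{app:large}. Its useful feature is that the power of
$\delta$ does not depend on $J$.

\subsection{Proof of Theorem~\ref{th:osc}(i)}

\begin{proof}
Let $\beta$ be the maximum of
$|\iint a(x)b(y)e(\lambda|x-y|)\dd\mu\dd\nu|$ over $|a|,|b|\leq1$. If $\bm M$ is
the oscillatory matrix, then
\[
\|\bm M\|^4\leq\sum_{x',y'}M_{x'y'}\sum_{x,y}
M_{xy}\overline{M_{xy'}}\,\overline{M_{x'y}}\lesssim L^{4d}\beta .
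\]
It therefore suffices to bound $\beta$ by a positive power of $\delta$.

\medskip
\noindent\emph{Step 1: Derivatives of the distance.}
Let $n=5\cdot10^d+1$ and $\psi(u)=(\partial_1^j|u|)_{1\leq j\leq n}$ for
$u\neq0$. The components of $\psi$ are homogeneous of distinct degrees. None
is constant, since $d\geq2$ and $\sqrt{t^2+1}$ is not a polynomial. Hence, for
each unit vector $\zeta\in\R^n$, the analytic function
$\langle\zeta,\psi\rangle$ is nonconstant on the connected set
$\R^d\setminus\{0\}$. At each point it has a nonzero derivative of positive
order.

Fix a nonnegative $\Omega\in C_c^\infty(\R^d\setminus\{0\})$ equal to one on
$1/20\leq|u|\leq2$. Van der Corput's estimate gives decay $|\zeta|^{-1/k}$
wherever a derivative of order $k\geq1$ of the normalized phase is bounded
below, uniformly over phases bounded in $C^{k+1}$
\cite[Chapter~VIII, Proposition~5]{stein}. By compactness and a partition of
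unity,
\[
\Bigl|\int e(\langle\zeta,\psi(u)\rangle)\Omega(u)\dd u\Bigr|
\lesssim(1+|\zeta|)^{-c},\qquad\zeta\in\R^n,
\]
for some $c=c(d)>0$. Fix an integer $N$ with $2Nc>n$. The image of
$(\Omega\dd u)^{\otimes2N}$ under $\sum_{i=1}^{2N}(-1)^i\psi(u_i)$ has an
integrable Fourier transform, hence a bounded density. Replacing each point of
$Y$ by a ball of radius $\delta/2$, we deduce that
\begin{equation}\label{eq:spread}
\nu^{\otimes2N}\Bigl\{(y_i):\ \Bigl|\sum_i(-1)^i\psi(x_0-y_i)-z\Bigr|
\lesssim\delta\Bigr\}\lesssim\delta^n
\end{equation}
uniformly in $x_0\in X$ and $z\in\R^n$.

\medskip
\noindent\emph{Step 2: Polynomial phases.}
Put $J=2n$ and $s=\lambda^{-1/J}$, so that
$\delta^{1/2}\leq s\leq\delta^{2/J}$. Among the $O(s^{-d})$ grid cubes of side
$s$ that meet $X$, there is a cube $B$ with
\[
s^{-d}\int_B\Bigl|\int b(y)e(\lambda|x-y|)\dd\nu(y)\Bigr|\dd\mu(x)
\gtrsim\beta,
\]
where $b$ attains the maximum. Fix $x_0\in X\cap B$, and let $p_y$ be the
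Taylor polynomial of degree $J$ of $\lambda|\cdot-y|$ at $x_0$. The error on
$B$ is $O(\lambda s^{J+1})=O(s)$. If $\beta\lesssim s$, the proof is finished.
Otherwise we may replace the phase by $p_y$, and H\"older's inequality gives
\[
\beta^{2N}\lesssim\int S_B(p_{\bm y})\dd\nu^{\otimes2N}(\bm y),
\qquad p_{\bm y}:=\sum_{i=1}^{2N}(-1)^ip_{y_i}.
\]
Since $S_B\lesssim1$, there is $\sigma\asymp\beta^{2N}$, with $\sigma\leq1$,
such that the tuples satisfying $S_B(p_{\bm y})\geq\sigma$ have measure
$\gtrsim\sigma$. Let $\Gamma$ be a maximal $1$-separated set of the
corresponding polynomials.

If $\|p_{\bm y}-p\|_B\leq1$, then
$|\partial_1^j(p_{\bm y}-p)(x_0)|\lesssim s^{-n}=\lambda^{1/2}$ for
$1\leq j\leq n$. Thus $p$ determines $\sum_i(-1)^i\psi(x_0-y_i)$ up to
$O(\lambda^{-1/2})=O(\delta)$. By~\eqref{eq:spread} and
Lemma~\ref{lem:large},
\[
\sigma\lesssim\delta^n\,\#\Gamma\lesssim\sigma^{-C}\delta .
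\]
Hence $\sigma$, and therefore $\beta$, is bounded by a positive power of
$\delta$.
\end{proof}

\section{Resonances in high dimension}\label{sec:high}

In this section and in the last two appendices, we set
\[
Q:=\lambda^{C_2/d},\qquad h:=Q/\lambda,
\]
where $C_2\geq12$ is an absolute constant fixed in \ref{app:res}. The
dimension exceeds a sufficiently large absolute constant; in particular,
$Q\leq\lambda^{1/2}$. The parameter $\lambda$ is large in terms of $d$, so that
constants depending on $d$ can be absorbed into $\lambda^{1/d^2}$.

\subsection{Decomposition into quadratic phases}

Fix $\omega\in C_c^\infty(]-1,4[)$ equal to $\e^{-t/2}$ on $[-1/2,3]$, and set
\[
\Psi(x,y):=\int\omega(t)\,
e\Bigl(\frac\lambda2\bigl(\e^t|x-y|^2+\e^{-t}\bigr)\Bigr)\dd t .
\]
Stationary phase at $\e^{-t}=|x-y|$ gives
\begin{equation}\label{eq:stationary}
\Psi(x,y)=\e^{\ii\pi/4}\lambda^{-1/2}e(\lambda|x-y|)+O(\lambda^{-3/2}),
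\qquad \tfrac1{10}\leq|x-y|\leq1 .
\end{equation}

\begin{proposition}[Averaged bound]\label{prop:avg}
Let $X,Y\subseteq B(0,1)$ be disjoint $\lambda^{-1/2}$-separated sets with at
least $\lambda^{d/2}/K_0$ points each, where $1\leq K_0\leq\lambda^2$. Let
$\mu,\nu$ be their uniform probability measures. If $|a|,|b|\leq1$, then
\[
\Bigl|\iint a(x)b(y)\Psi(x,y)\dd\mu\dd\nu\Bigr|
\leq\lambda^{-1}\bigl(K_0\lambda^{1/d}\bigr)^{O(1/d)} .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:osc}(ii) from Proposition~\ref{prop:avg}]
Test the matrix against two unit vectors. Entries smaller than $\lambda^{-d}$
contribute $O(\lambda^{-d/2})$ to $\cN$. Split the others into
$O(\log\lambda)$ dyadic level sets. On a level set $X'$, the entries are at
most $2(\#X')^{-1/2}$. For two level sets $X',Y'$, put
$\kappa=L^{-d}\min\{\#X',\#Y'\}\lesssim1$. Their contribution is at most
$O(\kappa^{1/2})$ times the modulus of an average of
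$a(x)b(y)e(\lambda|x-y|)$ over $X'\times Y'$, with $|a|,|b|\leq1$.

If $\kappa\leq1/\lambda$, this is $O(\lambda^{-1/2})$. Otherwise
$K_0=\max\{1,S^{d/2}/\kappa\}\leq\lambda^2$. By~\eqref{eq:stationary} and the
proposition, the contribution is
\[
\lesssim\kappa^{1/2}\lambda^{-1/2}(K_0\lambda^{1/d})^{O(1/d)}
\lesssim\lambda^{-1/2+O(1/d^2)}S^{O(1)}
\]
for large $d$. Summing over the level sets proves the claim.
\end{proof}

Take a nonnegative $\vartheta\in C_c^\infty(]-1,1[)$ whose integer translates
sum to one. Define $\Psi_k$ by inserting $\vartheta(t/h-k)$ into the integral,
so that $\Psi=\sum_{k\in\Z}\Psi_k$. Put $I_k=[(k-1)h,(k+1)h]$, and let $\cK$ be
the set of integers with $I_k\subseteq[-2,5]$. Then $\#\cK\lesssim1/h$, and
$\Psi_k=0$ for $k\notin\cK$. Since $\lambda h^2\leq1$, the phase in the variable
$t/h-k$ is affine up to a function with bounded derivatives. Two integrations
by parts give
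\begin{equation}\label{eq:window}
|\Psi_k(x,y)|\lesssim h\bigl(1+Q\bigl||x-y|^2-\e^{-2kh}\bigr|\bigr)^{-2},
\qquad x,y\in B(0,1).
\end{equation}

\subsection{Additive energy and resonant triples}

For a finitely supported positive measure $\alpha$ on $\R^n$ and $\tau\geq1$,
put
\[
\cC_\tau(\alpha):=(\alpha\otimes\alpha)\{(u,u'):|u-u'|\leq1/\tau\}.
\]
This is comparable to the sum of the squared masses of the grid cubes of side
$1/\tau$. In particular, multiplying $\tau$ by a constant changes it by a
bounded factor. The double large sieve of Bombieri and
Iwaniec~\cite[Lemma~2.4]{bi} states that, for two such measures supported in
$B(0,O(1))$ and for $|a|,|b|\leq1$,
\begin{equation}\label{eq:dls}
\Bigl|\iint a(u)b(v)e(\tau\langle u,v\rangle)\dd\alpha(u)\dd\alpha'(v)\Bigr|^2
\lesssim_n\tau^n\,\cC_\tau(\alpha)\,\cC_\tau(\alpha').
\end{equation}

We call a positive measure $\mu$ \emph{admissible} if it has mass at most one,
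is supported on a $\lambda^{-1/2}$-separated subset of $B(0,1)$, and has atoms
of mass at most $\lambda^{5-d/2}$. It then satisfies
\begin{equation}\label{eq:frostman}
\mu(B(x,\rho))\lesssim\lambda^5\max\{\rho,\lambda^{-1/2}\}^d .
\end{equation}
Its \emph{additive energy} is $\cE(\mu):=\cC_\lambda(\mu*\widetilde\mu)$.

The first lemma shows that, when the energies are small, few of the kernels
$\Psi_k$ matter at a given pair of points.

\begin{lemma}[Resonance]\label{lem:res}
Let $\lambda^{1/d}\leq K\leq\lambda^5$, and let
$\varepsilon,\varepsilon'>0$ satisfy $\lambda^d\varepsilon\varepsilon'\leq K$.
Let $X_i$ and $Y_j$ be finitely many pairwise disjoint finite sets, carrying
admissible measures $\mu_i$ and $\nu_j$ with $\cE(\mu_i)\leq\varepsilon$ and
$\cE(\nu_j)\leq\varepsilon'$. One can partition each set into cells and declare
some triples $(x,y,k)\in(\bigcup X_i)\times(\bigcup Y_j)\times\cK$
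\emph{resonant}, depending only on $k$ and on the cells of $x$ and $y$, so that
the following hold.
\begin{itemize}
\item[(a)] Fix $i,j,k$. If $|a|,|b|,|c|\leq1$, and $c(x,y)$ is constant on
products of cells and vanishes when $(x,y,k)$ is resonant, then
\[
\Bigl|\iint c(x,y)a(x)b(y)\Psi_k(x,y)\dd\mu_i\dd\nu_j\Bigr|\lesssim h/K .
\]
\item[(b)] Regard a resonant triple as an edge from $x$ to $y$ with label $k$.
For $n\in\{1,2,3\}$ and fixed endpoints, the alternating sums
$k_1-k_2+\cdots$ of the labels along walks of length $n$ take at most
$K^{O(1/d)}$ values.
\end{itemize}
\end{lemma}

The second lemma shows that the part of a set responsible for large energy
correlates with few quadratic phases.

\begin{lemma}[Large sieve for quadratic phases]\label{lem:chirp}
Suppose that the uniform probability measure $\mu$ on $X'$ is admissible, and
let $\varepsilon>0$. There is a partition $X'=X^\flat\cup X^\sharp$ such that
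$\cE(\mu|_{X^\flat})\leq\varepsilon$ and, for $|a|\leq1$,
\[
\sum_{k\in\cK}\ \sup_{t\in I_k,\,|y|\leq1}
\Bigl|\int_{X^\sharp}a(x)e\Bigl(\frac\lambda2\e^t|x-y|^2\Bigr)\dd\mu(x)\Bigr|^2
\lesssim\frac{Q}{\varepsilon\,\#X'} .
\]
\end{lemma}

These lemmas are proved in \ref{app:res} and \ref{app:chirp}.

\subsection{Proof of Proposition~\ref{prop:avg}}

We use Lemma~\ref{lem:res} twice. The first application splits $X$ and $Y$ into
fibers. Lemma~\ref{lem:chirp} lowers the energies of these fibers, so that the
second application can use a much smaller $K$.

\begin{proof}
\emph{Step 1: Separation of the labels.}
By separation, $\cE(\mu)\leq1/\#X$ and $\cE(\nu)\leq1/\#Y$. Apply
Lemma~\ref{lem:res} to $\mu$ and $\nu$ with $K=\lambda^4$. Let
$\Lambda_1=\lambda^{O(1/d)}$ be the bound in (b), and put
$n=\lceil\Lambda_1Q\rceil$.

Draw independent base points $x_1,\ldots,x_n$ from $\mu$ and $y_1,\ldots,y_n$
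from $\nu$. A vertex whose neighborhood has measure $p$ is adjacent to no base
point with probability $(1-p)^n$, and $p(1-p)^n\leq1/n$. Call an adjacent pair
\emph{exceptional} if one of its vertices is adjacent to no base point. We can
thus fix the base points so that the exceptional pairs have measure at most
$2/n$.

Let $g(z)$ be the least label of an edge joining the vertex $z$ to a base point,
or $0$ if there is none. This function is constant on cells. If $(x,y,k)$ is
resonant and $(x,y)$ is not exceptional, then $g(x)-k+g(y)$ is the alternating
sum along a walk $y_l,x,y,x_m$. Hence $k-g(x)-g(y)$ lies in a fixed set $\Theta$
with $\#\Theta\leq n^2\Lambda_1$.

Consider the triples with $k-g(x)-g(y)\notin\Theta$. The resonant ones
contribute $O(\Lambda_1h/n)=O(1/\lambda)$, by (b) and~\eqref{eq:window}. The
others contribute $O(\lambda^{-4})$, by (a). Therefore
\begin{equation}\label{eq:gauge}
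\iint ab\,\Psi\dd\mu\dd\nu
=\sum_{\theta\in\Theta}\sum_{i,j}\iint_{X_i\times Y_j}
ab\,\Psi_{\theta+i+j}\dd\mu\dd\nu+O(1/\lambda),
\end{equation}
where $X_i=X\cap g^{-1}(i)$ and $Y_j=Y\cap g^{-1}(j)$.

\medskip
\noindent\emph{Step 2: Reduction of the energies.}
There are $O(\lambda)$ fibers, and $\sum_k|\Psi_k|\lesssim1$. Fibers of measure
less than $\lambda^{-3}$ may thus be discarded. At the cost of a factor
$O(\log^2\lambda)$, we restrict~\eqref{eq:gauge} to the fibers with
\[
p\leq\mu(X_i)<2p,\qquad p'\leq\nu(Y_j)<2p',
\]
for fixed $p,p'\geq\lambda^{-3}$. Their uniform probability measures are
admissible. Put $M=Qn^2\Lambda_1=\lambda^{O(1/d)}$ and
\[
\varepsilon=\frac{M^2Qp'}{p\,\#X},\qquad
\varepsilon'=\frac{M^2Qp}{p'\,\#Y}.
\]
Apply Lemma~\ref{lem:chirp} to each $X_i$ with $\varepsilon$, and to each $Y_j$
with $\varepsilon'$. For fixed $\theta$ and $i$, the indices $\theta+i+j$ are
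distinct, and $\sum_j\nu(Y_j)^2\leq2p'$. By Cauchy--Schwarz in $j$, the sets
$X_i^\sharp$ contribute
\[
\lesssim\#\Theta\;h\,(p')^{1/2}
\Bigl(\frac{Q}{\varepsilon p\,\#X}\Bigr)^{1/2}
=\frac{h\,\#\Theta}{M}\leq\frac1\lambda
\]
to~\eqref{eq:gauge}. The sets $Y_j^\sharp$ are removed in the same way.

Let $\mu_i$ and $\nu_j$ be the uniform probability measures on $X_i$ and $Y_j$,
restricted to $X_i^\flat$ and $Y_j^\flat$. We have
\[
\lambda^d\varepsilon\varepsilon'\leq K:=M^4Q^2K_0^2=K_0^2\lambda^{O(1/d)},
\]
and $\lambda^{1/d}\leq K\leq\lambda^5$ for large $d$. Apply Lemma~\ref{lem:res}
to these measures. From now on, resonance refers to this second application,
and the integer $\Lambda_2=K^{O(1/d)}$ is the bound in (b). By (a), the
nonresonant triples contribute $O(h\,\#\Theta/K)=O(1/\lambda)$. It remains to
prove that
\begin{equation}\label{eq:remaining}
\iint\sum_{k:\,(x,y,k)\text{ resonant}}|\Psi_k(x,y)|\dd\mu\dd\nu
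\leq K^{O(1/d)}/\lambda .
\end{equation}

\medskip
\noindent\emph{Step 3: Few resonant pairs are stationary.}
For $\sigma\geq1/Q$, let $\mathcal G_\sigma$ be the graph of pairs having a
resonant label $k$ with $\bigl||x-y|^2-\e^{-2kh}\bigr|\leq\sigma$. We claim that
\begin{equation}\label{eq:graph}
m:=(\mu\otimes\nu)(\mathcal G_\sigma)\leq K^{O(1/d)}\sigma .
\end{equation}
We may assume $\sigma\leq m\leq1$. Repeatedly delete vertices whose remaining
neighborhood has measure less than $m/3$. This removes edges of total measure
at most $2m/3$, so a nonempty graph remains. Choose a vertex $y_0\in Y$ in it,
and let $X'$ be its neighborhood there. Then $\mu(X')\geq1/(3Q)$. The uniform
probability measure $\mu'$ on $X'$ satisfies
$(\mu'\otimes\nu)(\mathcal G_\sigma)\geq m/3$.

Fix a label $k(x)$ on an edge from each $x\in X'$ to $y_0$. Apply (b) to the
walks $y_0,x,y$. For each $y$, it gives $\Lambda_2$ integers $k_l(y)=O(1/h)$
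such that every resonant $(x,y,k)$ with $x\in X'$ has $k=k(x)+k_l(y)$ for some
$l$. For a suitable $l$, the bounded functions $f_1(x)=\e^{-2hk(x)}$ and
$f_2(y)=\e^{-2hk_l(y)}$ therefore satisfy
\[
\frac{m}{3\Lambda_2}\leq(\mu'\otimes\nu)\{|F|\leq\sigma\},
\qquad F(x,y):=|x-y|^2-f_1(x)f_2(y).
\]
Majorizing the interval by a Fej\'er kernel, we bound the right-hand side by
\[
O(\sigma)\int_{|\tau|\leq1/\sigma}
\Bigl|\iint e(\tau F)\dd\mu'\dd\nu\Bigr|\dd\tau .
\]
For $1\leq|\tau|\leq Q$, a ball of radius $1/|\tau|$ has $\mu'$-measure
$O(QK_0|\tau|^{-d})$ and $\nu$-measure $O(K_0|\tau|^{-d})$.
Apply~\eqref{eq:dls} in $\R^{d+1}$ to the points $(x,f_1(x))$ and $(2y,f_2(y))$.
It bounds the double integral by $O(K^{1/2}|\tau|^{(1-d)/2})$. That integral is
also at most one, so the integral in $\tau$ is $O(K^{1/(d-1)})$. This
proves~\eqref{eq:graph}.

Finally, \eqref{eq:window} and~\eqref{eq:graph}, with $\sigma=2^l/Q$, bound the
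left-hand side of~\eqref{eq:remaining} by
\[
O(\Lambda_2h)\sum_{l\geq0}4^{-l}K^{O(1/d)}\,2^l/Q\leq K^{O(1/d)}/\lambda .
\qedhere
\]
\end{proof}

\section{Sampling and proof of the spectral bound}\label{sec:sampling}

\subsection{Reduction to oscillatory matrices}

For a bounded, compactly supported real function $H$, let $\bm G[H]$ be the
Hermitian matrix with quadratic form
\[
T^{-d}\sum_{\bm k\in\Z^d}H(\bm k/T)
\Bigl|\sum_{j=1}^rx_je(\langle\bm k/T,\bm\tau_j\rangle)\Bigr|^2 .
\]
The map $H\mapsto\bm G[H]$ is linear and order preserving.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $0<\alpha<1$, and suppose that
\begin{equation}\label{eq:hyp}
(RL)^{(d-1)/2}\cN(RL,L)\lesssim R^{d-1-\alpha}
\qquad(R\geq1,\ 1\leq L\leq R^\alpha).
\end{equation}
Then, for $1<\gamma<1+\alpha$ and all $R>0$,
\begin{equation}\label{eq:layer}
\|\bm G[\chi_R]-\vol B(0,R)\,\bm I_r\|
\lesssim_{\alpha,\gamma}\Delta^{-d}(1+R\Delta)^{d-\gamma}.
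\end{equation}
\end{lemma}

\begin{proof}
By scaling, take $\Delta=1$. Since
$0\preceq\bm G[\chi_R]\preceq\bm G[\chi_2]$ for $R\leq2$, we may assume
$R\geq2$. Put $L_0=R^{\gamma-1}$. Let $\phi$ be a smooth radial probability
density supported in $B(0,1)$, and set
$H_\rho=\chi_\rho*(L_0^d\phi(L_0\cdot))$. Then
\[
H_{R-1/L_0}\leq\chi_R\leq H_{R+1/L_0},
\]
and the integrals of these functions differ by $O(R^{d-\gamma})$. It suffices
to bound $\bm G[H_\rho]-\widehat H_\rho(0)\bm I_r$ for $\rho=R\pm1/L_0$.

Poisson summation gives
$\bm G[H_\rho]_{\ell j}=\sum_{\bm q}\widehat H_\rho(\bm\tau_\ell-\bm\tau_j+T\bm q)$.
The points $\bm\tau_j+T\bm q$ form a $1$-separated set $Z$. Let $\bm M$ be the
matrix on $Z\times Z$ with entries $\widehat H_\rho(z-z')$ off the diagonal and
zero on it. Its rows are absolutely summable. Testing $\bm M$ on periodic
vectors restricted to growing boxes shows that
$\|\bm G[H_\rho]-\widehat H_\rho(0)\bm I_r\|\leq\|\bm M\|$.

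We have
$\widehat H_\rho(z)=(\rho/|z|)^{d/2}J_{d/2}(2\pi\rho|z|)\widehat\phi(z/L_0)$.
For $u\geq1/2$, Hankel's expansion reads
$J_{d/2}(2\pi u)=u^{-1/2}\sum_\pm e(\pm u)m_\pm(u)$, with
$|m_\pm^{(j)}(u)|\lesssim_ju^{-j}$. A smooth dyadic partition thus gives, for
$|z|\geq1$,
\[
\widehat H_\rho(z)=\sum_{L=4,8,\ldots}\sum_\pm
\rho^{(d-1)/2}L^{-(d+1)/2}e(\pm\rho|z|)\,\psi_{L,\pm}(z/L).
\]
Here $\psi_{L,\pm}$ is supported in $1/8\leq|z|\leq1/2$ and satisfies
$\|\widehat\psi_{L,\pm}\|_1\lesssim_n(1+L/L_0)^{-n}$ for every $n$.

For fixed $L$, split $Z$ by a grid of cubes of diameter $L/100$. Each cube
interacts with $O(1)$ others. After translation and division by $L$, the nodes
in two interacting cubes are as in the definition of $\cN(\rho L,L)$. Fourier
inversion writes $\psi_{L,\pm}((z-z')/L)$ as a superposition of products of
unimodular functions of $z$ and of $z'$. Consequently,
\[
\|\bm M\|\lesssim_n\sum_L(1+L/L_0)^{-n}(\rho L)^{(d-1)/2}\cN(\rho L,L).
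\]
The terms with $L\leq\rho^\alpha$ sum to $O(R^{d-1-\alpha}\log R)$
by~\eqref{eq:hyp}. Since $\gamma-1<\alpha$ and $\cN\lesssim1$, the others sum to
$O(1)$ for large $n$. Both bounds are $O(R^{d-\gamma})$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
\emph{Step 1: Every dimension.}
Let $\alpha_0=(d-1)/(d+1)\geq1/3$, so that
$(1+\alpha_0)(d-1)/2=d-1-\alpha_0$. For $L\leq R^{1/4}$, the left-hand side
of~\eqref{eq:hyp} is $O(R^{5(d-1)/8})$. For $R^{1/4}\leq L\leq R^\alpha$,
Theorem~\ref{th:osc}(i) bounds it by $O(R^{(1+\alpha)(d-1)/2-\eta/4})$. At
$\alpha=\alpha_0$, both exponents are strictly less than $d-1-\alpha$.
Hence~\eqref{eq:hyp} holds for some $\alpha>\alpha_0$, and~\eqref{eq:layer}
holds for some $\gamma>2d/(d+1)$.

\medskip
\noindent\emph{Step 2: High dimension.}
Let $d\geq\max\{d_1,4C_1+4\}$ and $\alpha=1-8C_1/d^3$. With $\lambda=RL$, we
have $S=R/L\geq R^{1-\alpha}$ and $\lambda^{d/2-1}=R^{d-2}S^{1-d/2}$. If
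$S\leq\lambda^{2/d}$, Theorem~\ref{th:osc}(ii) gives
\[
\lambda^{(d-1)/2}\cN(\lambda,L)\lesssim R^{d-2+2C_1/d^2}S^{-d/4}\leq R^{d-2}.
\]
If $S>\lambda^{2/d}$, then
$\lambda^{(d-1)/2}\leq R^{d-2}S^{1-d/4}\leq R^{d-2}$, and the trivial bound
suffices. Thus~\eqref{eq:layer} holds with $\gamma=2-9C_1/d^3$.

Let $\gamma_d$ be the larger of the available exponents. Choosing $C_0$ large
enough to cover the finitely many remaining dimensions gives~\eqref{eq:gamma}.

\medskip
\noindent\emph{Step 3: General profiles.}
We follow the layer argument of~\cite{gfl}. Let $v(\rho)$ be the integrand in
$V_\Delta$, where $c_d$ is the constant in~\eqref{eq:layer}. By~\eqref{eq:layer}
and by~\eqref{eq:old} for a single ball,
\[
\|\bm G[\chi_\rho]-\vol B(0,\rho)\,\bm I_r\|\leq v(\rho).
\]
If $\varphi$ has compact support, the conventions at jumps and at the origin
give $\varphi(|\xi|)=-\int\chi_\rho(\xi)\dd D\varphi(\rho)$ for every $\xi$.
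Integrating the last bound against $|D\varphi|$ proves~\eqref{eq:gram}.

In general, $E<+\infty$ provides continuity points $R_n\uparrow+\infty$ with
$\varphi(R_n)R_n^d\to0$. The truncation of $\varphi$ at $R_n$ has cost at most
$V_\Delta+\varphi(R_n)v(R_n)=V_\Delta+o(1)$. Its energy and its quadratic form
increase to those of $\varphi$. Monotone convergence shows that
$\bm\Phi_{\bm\tau}$ is bounded and satisfies~\eqref{eq:gram}.
\end{proof}

\section{Discussion and perspectives}\label{sec:discussion}

By Theorem~\ref{th:main} and Remark~\ref{rem:ceiling}, the supremum of the
admissible exponents is larger than $2d/(d+1)$ and lies in $[2-C_0d^{-3},2]$.
Its exact value remains open. The loss in Section~\ref{sec:high} comes from the
window factor $Q$ and from the size of $\Theta$, both of which enter the second
application of Lemma~\ref{lem:res}. It is natural to ask whether the exponent
$2$ holds in all sufficiently high dimensions, as it does for lattices.

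The improvement concerns large values of $R\Delta$. We have not evaluated $c_d$
or $C_0$, and the gain over $2d/(d+1)$ from Section~\ref{sec:all} is very small.
At moderate separations, the explicit bounds of~\cite{gfl,li} remain the
practical ones.

\appendix
\numberwithin{equation}{section}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of the large-values lemma}\label{app:large}

Constants here may depend on $d$ and $J$, and $\delta$ may be assumed small. Let
$m=\dim\mathcal P_J$. For a cube $B$ of side $s$ and a subcube $B'$ of side
$s/\kappa$, rescaling and equivalence of norms give
\[
\sup_{3B}|\nabla p|\lesssim\|p\|_B/s,\qquad
\|p\|_B\leq C'\kappa^J\|p\|_{B'},
\]
where $3B$ is the concentric triple. The polynomial van der Corput
estimate~\cite[Proposition~2.1]{sw} gives
\begin{equation}\label{eq:vdc}
\Bigl|\int_{3B}e(p(x))\dd x\Bigr|\lesssim s^d(1+\|p\|_B)^{-1/J}.
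\end{equation}

Put $M=\delta^{-1/4}$. We first show that, if $p_1,\ldots,p_n\in\Gamma$ are
distinct and within distance $M$ of $p_1$, then $n\lesssim\sigma^{-2mJ}$. When
$\sigma\lesssim\delta^{1/4}$, this follows from the volume bound
$n\lesssim M^m$. Otherwise, let $f$ equal $e(p_1(x))$ on the open ball of
radius $\delta/2$ about each $x\in X\cap B$, and zero elsewhere. On each such
ball, $p_i-p_1$ varies by $O(\delta M/s)=O(\delta^{1/4})$. Hence
$|\int f\,e(p_i-p_1)|\gtrsim\sigma s^d$. Summing with suitable unimodular
coefficients and using Cauchy--Schwarz and~\eqref{eq:vdc}, we get
\[
n^2\sigma^2\lesssim\sum_{i,j}(1+\|p_i-p_j\|_B)^{-1/J}\lesssim n^{2-1/(mJ)} .
\]
The last inequality holds because a ball of radius $t$ contains $O((1+t)^m)$
elements of $\Gamma$. This proves the bound on $n$.

It follows that a maximal $M$-separated subset $\Gamma_1\subseteq\Gamma$ has
$\gtrsim\sigma^{2mJ}\#\Gamma$ elements. Let $\kappa$ be the largest integer with
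$C'\kappa^J\leq M$, and split $B$ into $\kappa^d$ equal cubes $B'$. The set
$\Gamma_1$ is $1$-separated for each $\|\cdot\|_{B'}$. These cubes have side at
least $\delta$, so $S_{B'}\lesssim1$. Moreover, $S_B(p)$ is at most the average
of the $S_{B'}(p)$. Thus, for some $B'$, a proportion $\gtrsim\sigma$ of
$\Gamma_1$ satisfies $S_{B'}(p)\geq\sigma/2$.

Repeat this step until the side is less than $\delta^{1/2}$. Since
$\kappa\asymp\delta^{-1/(4J)}$, at most $3J$ steps are needed. We obtain
$\gtrsim\sigma^C\#\Gamma$ polynomials that are $1$-separated on the last cube.
Rescale that cube to the unit cube. The coefficients of degree $j$ become
$O(\delta^{j/2-5})$. They are bounded for $j\geq10$, and there are at most
$10^d$ others. The number of $1$-separated polynomials is therefore
$O(\delta^{-5\cdot10^d})$, which proves Lemma~\ref{lem:large}.

\section{Proof of the resonance lemma}\label{app:res}

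The implied exponents in this appendix do not depend on $C_2$. Put
$\square=[-1/\lambda,1/\lambda]^d$, and let $|P|_\lambda$ be the number of grid
cubes of side $1/\lambda$ that meet $P$. Write $P\prec P'$ if $P$ is covered by
$K^{O(1)}$ translates of $P'$. This relation is preserved by dilations and by a
bounded number of sums and compositions. We use two standard facts.

The first is the weighted Balog--Szemer\'edi--Gowers theorem of Bourgain and
Gamburd, in the form given in~\cite{tao}. Let $\alpha$ be a finitely supported
symmetric probability measure on an abelian group, with
$\|\alpha*\alpha\|_2\geq K^{-O(1)}\|\alpha\|_2$. Then there are a finite
symmetric set $H\ni0$ and a point $z$ with
\begin{equation}\label{eq:bsg}
H+H\prec H,\qquad\#H\leq K^{O(1)}\|\alpha\|_2^{-2},\qquad
\alpha(z+H)\geq K^{-O(1)} .
\end{equation}

The second is Ruzsa's covering lemma~\cite{tv}. For bounded nonempty sets,
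\begin{equation}\label{eq:ruzsa}
|P-Z|_\lambda\leq K^{O(1)}|Z|_\lambda
\quad\Longrightarrow\quad P\prec Z-Z+2\square .
\end{equation}
To see this, take a maximal disjoint family of sets $p-Z+\square$ with $p\in P$,
and compare volumes.

\subsection{Extraction of the cells}

For admissible $\mu,\nu$ and $k\in\cK$, put
\[
\beta_k(\mu,\nu):=\max_{t\in I_k}\ \max_{|a|,|b|\leq1}
\Bigl|\iint a(x)b(y)e(\lambda\e^t\langle x,y\rangle)\dd\mu\dd\nu\Bigr| .
\]
This quantity decreases when the measures are restricted. Expanding $|x-y|^2$
shows that $|\iint ab\,\Psi_k\dd\mu\dd\nu|\lesssim h\beta_k(\mu,\nu)$. If
$s=\e^t$ attains the maximum, two applications of Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
\beta_k(\mu,\nu)^4\leq\iint e(\lambda s\langle u,v\rangle)\dd\alpha\dd\alpha'
=\int|\widehat\mu(\lambda sv)|^2\dd\alpha'(v),
\end{equation}
where $\alpha=\mu*\widetilde\mu$ and $\alpha'=\nu*\widetilde\nu$.

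Suppose that a restriction $\mu$ of $\mu_i$ satisfies
$\beta_k(\mu,\nu_j)\geq1/K$ for some $j,k$. We claim that there are a subset $A$
of its support and a bounded symmetric set $P_A\supseteq\square$ such that
\begin{equation}\label{eq:cell}
\begin{gathered}
\mu(A)\geq K^{-O(1)},\qquad A-A\subseteq P_A,\qquad P_A+P_A\prec P_A,\\
|P_A|_\lambda\leq K^{O(1)}/\varepsilon\leq\lambda^{d/2+O(1)} .
\end{gathered}
\end{equation}
By~\eqref{eq:cs}, \eqref{eq:dls} and~\eqref{eq:frostman}, we have
$K^{-8}\lesssim\lambda^d\varepsilon\,\cE(\nu_j)\lesssim\lambda^{d/2+5}\varepsilon$.
This gives the last inequality in~\eqref{eq:cell}. A further application of
Cauchy--Schwarz in~\eqref{eq:cs} replaces $\alpha$ by $\alpha*\alpha$, and
then~\eqref{eq:dls} gives
$K^{-16}\lesssim\lambda^d\cC_\lambda(\alpha*\alpha)\varepsilon'$. Hence
\[
\cC_\lambda(\alpha*\alpha)\gtrsim K^{-17}\varepsilon,\qquad
\cC_\lambda(\alpha)\leq\varepsilon .
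\]
The mass of $\mu$ is at least $1/K$. Normalize it and round its atoms to the
nearest points of $\lambda^{-1}\Z^d$. Let $\mu_0$ be the result, and put
$\alpha_0=\mu_0*\widetilde\mu_0$. Then
\[
K^{-O(1)}\varepsilon\leq\|\alpha_0*\alpha_0\|_2^2\leq\|\alpha_0\|_2^2
\leq K^{O(1)}\varepsilon .
\]
Let $H$ be given by~\eqref{eq:bsg}. Some translate of $H$ has $\mu_0$-measure at
least $K^{-O(1)}$. Take for $A$ the atoms rounded into this translate, and set
$P_A=H+H+\square$. This proves the claim.

Remove such cells $A$ from $X_i$ for as long as the remaining measure satisfies
the hypothesis of the claim. This stops after $K^{O(1)}$ steps, and we call what
is left the \emph{residual} cell. Partition each $Y_j$ in the same way, with the
roles of $\varepsilon$ and $\varepsilon'$ exchanged. Fix an absolute constant $C$
such that each $X_i\times Y_j$ contains at most $K^{C-1}$ products of cells. For
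nonresidual cells $A\subseteq X_i$ and $B\subseteq Y_j$, declare the triples in
$A\times B\times\{k\}$ resonant if
\[
\beta_k(\mu_i|_A,\nu_j|_B)\geq K^{-C}.
\]
In that case, attach to $(A,B,k)$ a value $s=\e^t$, $t\in I_k$, attaining the
maximum.

When $x$ lies in the residual cell, $c(x,y)$ depends only on $y$, so this part
of the integral in (a) is $O(h/K)$. The same holds for the residual cell of
$Y_j$. The other nonresonant products contribute $O(K^{C-1}hK^{-C})$. This
proves (a).

\subsection{Cells with a common neighbor}

We show that, if $(A,B,k)$ and $(A,B',k')$ are resonant with attached values
$s$ and $s'$, then
\begin{equation}\label{eq:comm}
sP_B\prec s'P_{B'} .
\end{equation}
Let $\mu=\mu_i|_A$ and
\[
\Xi:=\{\xi\in B(0,2\e^5):|\widehat\mu(\lambda\xi)|^2\geq K^{-4C}/2\}.
\]
Let $f$ be the convolution of $\mu*\widetilde\mu$ with the normalized indicator
of $B(0,c/\lambda)$, where $c$ is a small absolute constant. Then
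$|\widehat f|\geq K^{-O(1)}$ on $\lambda\Xi$, and
$\|f\|_2^2\lesssim\lambda^d\varepsilon$. By~\eqref{eq:cell}, the function
$f_z:=f\cdot f(\cdot-z)$ vanishes unless $z$ lies in a set of volume
$K^{O(1)}\lambda^{-d}/\varepsilon$. Apply Cauchy--Schwarz to the identity
\[
\widehat f(\zeta_1)\overline{\widehat f(\zeta_2)}
=\int e(-\langle z,\zeta_2\rangle)\widehat{f_z}(\zeta_1-\zeta_2)\dd z .
\]
It gives $\int|\widehat{f_z}(\zeta)|^2\dd z\geq K^{-O(1)}\lambda^d\varepsilon$
for every $\zeta\in\lambda(\Xi-\Xi)$. Since $f_z$ is supported in $B(0,3)$, the
Plancherel--P\'olya inequality gives
$\sum_\zeta|\widehat{f_z}(\zeta)|^2\lesssim\|f_z\|_2^2$ on any $1$-separated
set. Also $\int\|f_z\|_2^2\dd z=\|f\|_2^4$. Therefore
\begin{equation}\label{eq:spectrum}
|\Xi-\Xi|_\lambda\leq K^{O(1)}\lambda^d\varepsilon\leq K^{O(1)}/\varepsilon' .
\end{equation}

Put $Z=\Xi\cap s(B-B)\subseteq sP_B$. By~\eqref{eq:cs} for $\nu=\nu_j|_B$, the
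set $s^{-1}Z$ has $\alpha'$-measure at least $K^{-4C}/2$. Since
$\cC_\lambda(\alpha')\leq\varepsilon'$, Cauchy--Schwarz gives
$|Z|_\lambda\geq K^{-O(1)}/\varepsilon'$. The same holds for
$Z'=\Xi\cap s'(B'-B')$. Using~\eqref{eq:ruzsa}, first with~\eqref{eq:cell} for
$B$ and then with~\eqref{eq:spectrum}, we obtain
\[
sP_B\prec Z-Z+2\square,\qquad Z\prec Z'-Z'+2\square\prec s'P_{B'} .
\]
These relations imply~\eqref{eq:comm}. By symmetry, the analogous statement
holds for two cells on the $X$ side with a common neighbor.

\subsection{A gap principle for dilations}

Let $P=P_A$ be as in~\eqref{eq:cell}. We prove that
\begin{equation}\label{eq:gap}
\tau>0,\quad\tau P\prec P\quad\Longrightarrow\quad
\tau\leq h\quad\text{or}\quad\tau\geq K^{-O(1/d)} .
\end{equation}
We may assume $1/\lambda\leq\tau<1$. By~\eqref{eq:frostman}, for every $\rho>0$
the cell $A$ has a $\rho$-separated subset with at least
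$\lambda^{-O(1)}\max\{\rho,\lambda^{-1/2}\}^{-d}$ points. Take such subsets $A_1$
for $\rho=3\tau$ and $A_2$ for $\rho=1/(\tau\lambda)$. The points $a_1+\tau a_2$,
for $(a_1,a_2)\in A_1\times A_2$, are distinct and $1/\lambda$-separated. They
lie in a translate of $P+\tau P$. Hence
\[
|P+\tau P|_\lambda\geq\lambda^{d/2-O(1)}\min\{\tau^{-1},\tau\lambda\}^d .
\]
If $\tau P$ is covered by $M$ translates of $P$, it follows
from~\eqref{eq:cell} that
\begin{equation}\label{eq:growth}
\min\{\tau^{-1},\tau\lambda\}^d\leq M\lambda^{O(1)} .
\end{equation}

Take $M=K^{O(1)}\leq\lambda^{O(1)}$. If $\tau\leq\lambda^{-1/2}$,
then~\eqref{eq:growth} gives $\tau\leq\lambda^{-1+O(1/d)}$. We fix $C_2\geq12$ so
that this is at most $h$.

If $\tau>\lambda^{-1/2}$, let $m\geq1$ be the largest integer with
$\tau^m\geq\lambda^{-1/2}$. Then $\lambda\leq\tau^{-4m}$, and $\tau^mP$ is
covered by $M^m$ translates of $P$. Applying~\eqref{eq:growth} to $\tau^m$ gives
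$\tau^{-md}\leq M^m\tau^{-O(m)}$. For large $d$, this means
$\tau\geq K^{-O(1/d)}$, and~\eqref{eq:gap} follows.

\subsection{Counting the alternating sums}

Fix a walk of length $n\leq3$ from $z$ to $z'$, with alternating sum $\Sigma_0$.
Let $P$ be the set associated with the cell of $z$. Given another such walk, with
sum $\Sigma$, follow it and return along the fixed one. Let
$s_1,\ldots,s_{2n}$ be the values attached to the edges of this closed walk.
Applying~\eqref{eq:comm} $n$ times gives
\[
\theta P\prec P,\qquad
\theta:=\frac{s_1s_3\cdots s_{2n-1}}{s_2s_4\cdots s_{2n}}\asymp1,\qquad
|\log\theta-h(\Sigma-\Sigma_0)|\leq6h .
\]
For two such numbers,
$(\theta-\theta')P\subseteq\theta P-\theta'P\prec P$. This closure under
differences is familiar from sum-product arguments~\cite{tv}.
By~\eqref{eq:gap}, either $|\theta-\theta'|\leq h$ or
$|\theta-\theta'|\geq K^{-O(1/d)}$. The numbers $\theta$ thus lie in
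$K^{O(1/d)}$ intervals of length $2h$, and each interval accounts for $O(1)$
integers $\Sigma$. This proves (b) and completes the proof of
Lemma~\ref{lem:res}.

\section{Proof of the large sieve for quadratic phases}\label{app:chirp}

The argument transfers orthogonality from a majorant, as in the restriction
estimates of~\cite{gt}. Here the majorant is
$\alpha=\mu*\widetilde\mu*\mu$. Set
\[
X^\sharp:=\{x\in X':\alpha(B(x,1/\lambda))>\varepsilon\},\qquad
X^\flat:=X'\setminus X^\sharp .
\]
Then
$\cE(\mu|_{X^\flat})\leq\int_{X^\flat}\alpha(B(x,1/\lambda))\dd\mu(x)\leq\varepsilon$.

Choose $s_k=\e^{t_k}$ and $y_k$ attaining the suprema, and put
$\phi_k(x)=e(\frac\lambda2s_k|x-y_k|^2)$. Split $\cK$ into $O(Q)$ classes,
according to $k$ modulo $10$ and to the interval of length $1/Q$ containing
$s_k$. For distinct $k,l$ in one class, $\tau:=\lambda|s_k-s_l|$ lies in
$[Q,\lambda/Q]$.

With $x_2$ fixed, the phase of $(\phi_k\overline{\phi_l})(x_1-x_2+x_3)$ is
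$\pm\tau\langle x_1,x_3\rangle$ plus functions of $x_1$ and of $x_3$ alone.
By~\eqref{eq:dls} and~\eqref{eq:frostman},
\[
\Bigl|\int\phi_k\overline{\phi_l}\dd\alpha\Bigr|
\lesssim\tau^{d/2}\cC_\tau(\mu)
\lesssim\lambda^5\max\{\tau^{-1},\tau/\lambda\}^{d/2}
\leq\lambda^5Q^{-d/2}\leq\lambda^{-1}.
\]
Since $\#\cK\lesssim\lambda$, sums over one class satisfy
\begin{equation}\label{eq:bessel}
\int\Bigl|\sum_kc_k\phi_k\Bigr|^2\dd\alpha\lesssim\sum_k|c_k|^2 .
\end{equation}

The balls $B(x,1/\lambda)$, $x\in X^\sharp$, are disjoint. For $z$ in the ball
centered at $x$, we have $\phi_k(x)=\phi_k(z)e(\langle p(z),q_k\rangle)$, where
\[
p(z)=\lambda\bigl(\tfrac12(|x|^2-|z|^2),\,z-x\bigr),\qquad q_k=(s_k,s_ky_k)
\]
are bounded vectors in $\R^{d+1}$. Expand $e(\langle p(z),q_k\rangle)$ as a power
series in their coordinates, and apply~\eqref{eq:bessel} to each term. The
triangle inequality in $L^2(\alpha)$ gives
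\[
\varepsilon\sum_{x\in X^\sharp}\Bigl|\sum_kc_k\phi_k(x)\Bigr|^2
\lesssim\sum_k|c_k|^2 .
\]
By duality,
$\sum_k|\sum_{x\in X^\sharp}a(x)\phi_k(x)|^2\lesssim\#X'/\varepsilon$. Dividing
by $(\#X')^2$ and summing over the classes proves Lemma~\ref{lem:chirp}.

\end{document}
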